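\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\sgn{sgn}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cP{\mathcal{P}}
\def\wh{\widehat}
\def\wt{\widetilde}

\title{SOFAR revisited: minimax association network learning\\ without spectral gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Association networks between many responses and many predictors may have numerous sparse layers, with strengths that are nearly tied or widely spread. The existing error bounds for sparse orthogonal factor regression (SOFAR) cover neither case well: they need separated singular values, carry a factor that is exponential in the rank, and allow only $o(n^{1/2})$ responses. We remove that factor and the restriction on the responses from all of these bounds. With folded concave penalties, estimation of the coefficient matrix also needs no spectral gap and no minimum signal strength. With the $L_1$ penalty the gap does matter, and we determine its exact effect. For a $p\times q$ matrix of rank $r\le\min(p,q)^{1-\varepsilon}$ whose singular vector matrices have $s_a$ and $s_b$ nonzero entries, we show that the minimax rate is $n^{-1}\{s_a\log(epr/s_a)+s_b\log(eqr/s_b)\}$ for every spectrum above the noise level. SOFAR with a complexity penalty attains this rate adaptively. When the relative gap is bounded below, so does a polynomial-time refinement of an initial estimator, given the rank and sparsity levels.
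\end{abstract}

\section{Introduction}\label{sec1}

Studies linking genetic markers to expression traits often find that the association runs through a collection of pathways, each touching a few markers and a few genes. There may be many pathways. Some may be about equally strong, and others weaker by orders of magnitude. It is therefore important to know whether the accuracy of a fitted network depends on this profile of strengths or only on its sparsity.

We study this question in the multivariate regression model
\begin{equation}\label{model}
Y=XC^*+E,\qquad C^*=U^*D^*V^{*\top}=\sum_{j=1}^r d_j^*u_j^*v_j^{*\top}.
\end{equation}
Here $Y,E\in\R^{n\times q}$, the design $X\in\R^{n\times p}$ is fixed with columns of length $n^{1/2}$, and the second equation is a singular value decomposition (SVD) with $r\ge1$ and $d_1^*\ge\dots\ge d_r^*>0$. Let $s_a$, $s_b$ and $s$ count the nonzero entries of $U^*$, $V^*$ and $C^*$, and put $s_*=s_a+s_b$.

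Uematsu, Fan, Chen, Lv and Lin (2019) introduced SOFAR for this model. Their main result, Theorem 2, consists of five error bounds, the first being
\begin{equation}\label{old}
\|\wh C-C^*\|_F^2\le c\min\{s,\eta_n^2s_*\}\frac{\log(pq)}n,\qquad
\eta_n=1+\delta^{-1/2}\Big\{\sum_{j=1}^r(d_1^*/d_j^*)^2\Big\}^{1/2}.
\end{equation}
The squared error of the weighted singular vectors has a further factor $\eta_n^2$. They assume $d_{j-1}^{*2}-d_j^{*2}\ge\delta^{1/2}d_{j-1}^{*2}$ for a constant $\delta>0$, which forces $\eta_n$ to grow exponentially in $r$. Their assumptions also imply $\eta_n^2q^2s\log p=o(n\tau^2)$, where $\tau\to0$ is a minimum signal strength.

Sharp results are available for the coarser structure in which only the numbers $k_a$ and $k_b$ of relevant predictors and responses are restricted; see Bunea et al.\ (2012), Yang et al.\ (2016) and She (2017). In particular, Ma et al.\ (2020) obtained a minimax lower bound of order
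\begin{equation}\label{rowrate}
n^{-1}\{r(k_a+k_b)+k_a\log(ep/k_a)+k_b\log(eq/k_b)\}
\end{equation}
and nearly attained it for bounded $d_1^*/d_r^*$, and Yu et al.\ (2020) gave a gradient method for the same structure. When different layers involve different variables, however, \eqref{rowrate} is at least $rs_*/n$.

More recent work has addressed layer-specific sparsity. Chen et al.\ (2022) bounded the error of each layer in terms of the product, rather than the sum, of its two sparsity levels, under gap conditions. Uematsu and Yamagata (2023) adapted SOFAR to weak factor models, and Zheng et al.\ (2025) built inference procedures on it. For sparse factorizations without a regression design, Sambasivan and Haupt (2018) gave lower bounds, and Klopp et al.\ (2019) gave rates that are sharp for finite alphabets and lose a logarithm for real-valued factors. To our knowledge, the minimax rate for \eqref{model} with entrywise sparsity and diverging rank has not been determined.

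This paper makes three contributions. First, we replace $\eta_n$ in all the SOFAR bounds by the reciprocal of the relative spectral gap, which is a constant under the original assumptions, and we drop the growth conditions. This dependence on the gap is exact for the $L_1$ penalty, while folded concave penalties estimate $C^*$ with no gap at all. Second, we show that the minimax rate is $\Psi/n$, where
\begin{equation}\label{Psi}
\Psi=s_a\log(epr/s_a)+s_b\log(eqr/s_b)\le s_*\log(epq).
\end{equation}
One estimator attains both this rate and \eqref{rowrate}, and its prediction bound holds for every design. Third, under a gap condition we attain $\Psi/n$ by a polynomial-time algorithm, with constants free of $r$ and $d_1^*/d_r^*$.

Section \ref{sec2} defines the estimator, Section \ref{sec3} gives its statistical properties, and Section \ref{sec4} treats computation. The Supplementary Material contains the proofs.

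\section{Association network learning via SOFAR}\label{sec2}

\subsection{The estimator}

We write $\|\cdot\|_0$ and $\|\cdot\|_1$ for the entrywise norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\|M\|_X=n^{-1/2}\|XM\|_F$. Fix $r\le m\le\min(p,q)$. A \textit{candidate} is a matrix
\[
Z=\binom{A}{B}=\binom{UD}{VD},\qquad U^\top U=V^\top V=I_m,\quad D=\diag(d_1,\dots,d_m),\quad d_1\ge\dots\ge d_m\ge0.
\]
We abbreviate this as $Z=(A;B)$ and denote the columns of $A$ and $B$ by $a_j$ and $b_j$. A candidate determines $D$ and $C=UDV^\top$. The true candidate $Z^*$ is padded with zero columns. Its \textit{sign versions} arise from multiplying some columns by $-1$.

The SOFAR criterion, normalized as in the theory of Uematsu et al.\ (2019), is
\[
Q(Z)=(2n)^{-1}\|Y-XC\|_F^2+\lambda_d\|D\|_1+P(Z),
\]
where $P$ is a sparsity penalty such as $\lambda_a\rho_a(A)+\lambda_b\rho_b(B)$. Let $\cP$ be a set of candidates, possibly data dependent. A \textit{SOFAR estimator} is any $\wh Z\in\cP$ with
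\begin{equation}\label{sofar}
Q(\wh Z)\le\inf_{Z\in\cP}Q(Z)+\sigma^2/n,
\end{equation}
where $\sigma$ is the noise level in Condition \ref{c1} below. The tolerance includes exact minimizers and avoids questions of existence. Since $d_j=\|a_j\|_2$, the error of $\wh D$ is at most that of $\wh A$ in each of $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_F$. Bounds for $\wh Z$ therefore cover $\wh D$, $\wh A$ and $\wh B$ together.

\subsection{A complexity measure for sparse layers}

Let $h_k(x)=x\log(ek/x)$ for $0<x\le k$, and $h_k(0)=0$. This function is concave in $x$, increasing in both arguments, and satisfies $x\le h_k(x)\le k$. For a matrix $A$ with $p$ rows of which $k$ are nonzero, and for any $Z=(A;B)$, candidate or not, define
\[
\psi_p(A)=h_p(k)+\sum_jh_k(\|a_j\|_0),\qquad \psi(Z)=\psi_p(A)+\psi_q(B).
\]
Thus one pays first for the relevant variables and then for their allocation to layers. Such penalties follow Birg\'e and Massart (2001), and the two levels parallel the sparse group rates of Cai et al.\ (2022). If $A$ has $x\ge1$ nonzero entries in at most $r$ columns, then
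\begin{equation}\label{psib}
x\le\psi_p(A)\le\min\{2x\log(epr/x),\ 2x\log(ep),\ h_p(k)+rk\}.
\end{equation}
Indeed, $\max_j\|a_j\|_0\le k\le x$ gives $h_p(k)\le\sum_jh_p(\|a_j\|_0)$, and the rest follows from the properties of $h$. In particular, $\psi(Z^*)\le2\Psi$.

\section{Theoretical properties}\label{sec3}

\subsection{Technical conditions}

With $d_{r+1}^*=0$, define the relative gap and, for a tuning level $\lambda>0$, the capped count
\[
\gamma=\min_{1\le j\le r}(1-d_{j+1}^*/d_j^*)\in[0,1],\qquad N(M)=\sum_{i,j}\min(|m_{ij}|/\lambda,1).
\]
A bound containing $\gamma^{-1}$ is void when $\gamma=0$.

\begin{condition}[Error term]\label{c1}
For some $\sigma>0$ and all $M\in\R^{n\times q}$, $\E\exp\langle E,M\rangle\le\exp(\sigma^2\|M\|_F^2/2)$.
\end{condition}

\begin{condition}[Sparse eigenvalues]\label{c2}
For an integer $K\ge1$ and constants $0<\kappa\le1\le\phi$, we have $\kappa\|x\|_2^2\le\|x\|_X^2\le\phi\|x\|_2^2$ whenever $\|x\|_0\le2K$.
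\end{condition}

\begin{condition}[Penalty functions]\label{c3}
For a constant $\alpha\ge1$, we have $0\le\lambda_d\le\alpha\lambda$, and one of the following holds on $\cP$:
\begin{itemize}
\item[(i)] $\lambda^2N(Z)\le P(Z)\le\alpha\lambda^2\|Z\|_0$;
\item[(ii)] $P(Z)=\lambda_a\|A\|_1+\lambda_b\|B\|_1$ with $\lambda_a,\lambda_b\in[\lambda,\alpha\lambda]$;
\item[(iii)] $|P(Z)-P(Z')|\le\alpha\lambda\|Z-Z'\|_1$, and every nonzero entry of every $Z\in\cP$ has magnitude at least $\tau$, where $\tau\ge2^{11}\alpha\lambda/(\kappa\gamma^2)$.
\end{itemize}
\end{condition}

Condition \ref{c1} holds for $E\sim N(0,I_n\otimes\Sigma)$ with $\sigma^2$ the largest eigenvalue of $\Sigma$. It also permits non-Gaussian and dependent rows. In connection with Condition \ref{c2}, let $\cP_K$ be the set of all candidates for which $A$ has at most $K$ nonzero rows.

Case (i) of Condition \ref{c3} covers SCAD (Fan and Li, 2001), MCP at level $2\lambda$ (Zhang, 2010), the capped $L_1$ penalty and the $L_0$ penalty. Comparing concave penalties with the capped $L_1$ penalty is familiar from Zhang and Zhang (2012). Case (iii) is the setting of Uematsu et al.\ (2019). Cases (i) and (ii) involve no minimum signal strength.

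\subsection{Main results}

Throughout, $c_0\ge1$ is the universal constant of Lemma \ref{lnoise} in Section \ref{secB1}.

\begin{theorem}[Error bounds for SOFAR]\label{t1}
Assume Conditions \ref{c1}--\ref{c3}, $\cP\subset\cP_K$ and
\begin{equation}\label{lam}
\lambda\ge8c_0\sigma\{\phi\log(epq)/n\}^{1/2}.
\end{equation}
Let $\Gamma=1$ in case (i), and $\Gamma=\gamma^{-1}$ in cases (ii) and (iii). With probability at least $1-(epq)^{-s_*}$ the following holds. If $\cP$ contains all sign versions of $Z^*$, then every SOFAR estimator satisfies, for a suitable sign version,
\begin{align*}
(a)\quad&\|\wh C-C^*\|_F\le c\,\Gamma s_*^{1/2}\lambda,\\
(b)\quad&\|\wh Z-Z^*\|_F\le c\,\Gamma\gamma^{-1}s_*^{1/2}\lambda,\\
(c)\quad&\|\wh Z-Z^*\|_0\le c\,s_*,\\
(d)\quad&\|\wh Z-Z^*\|_1\le c\,\Gamma\gamma^{-1}s_*\lambda,\\
(e)\quad&\|\wh C-C^*\|_X^2\le c\,\Gamma^2s_*\lambda^2,
\end{align*}
where $c$ depends only on $(\alpha,\kappa)$. Part (c) is asserted in case (iii), and in case (i) when $P(Z)\ge\lambda^2\|Z\|_0$ on $\cP$.
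\end{theorem}

The last requirement holds for the $L_0$ penalty, and for any penalty in case (i) if the nonzero entries of candidates in $\cP$ are at least $\lambda$ in magnitude.

Theorem \ref{t1} contains Theorem 2 of Uematsu et al.\ (2019), for the same estimator. Their design and parameter space conditions give Condition \ref{c2} and $\cP\subset\cP_K$, with $K$ the largest integer below half the robust spark and, in their notation, $\kappa=c_2^2$ and $\phi=2c_3$. Their gap condition gives $\gamma\ge\delta^{1/2}/2$ for $r\ge2$, so $\gamma^{-1}\le2\eta_n$. Because they take $q\le p$, one can choose $\lambda$ of the order of their $\lambda_{\max}$. Their assumption $\eta_n^2=o(\tau/\lambda_{\max})$ then gives case (iii). Finally, the alternative $s$ in \eqref{old} comes from searching near a Lasso estimator, on the event that this neighborhood contains $C^*$. It remains valid for that choice of $\cP$, and Lemma \ref{lpert} transfers it to $\wh Z$ with $8\gamma^{-1}$ in place of $\eta_n$.

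Thus $\eta_n$ can be deleted from their theorem under its own assumptions, and $q$ may now be exponential in a power of $n$. To see the size of the gain, take $r$ disjoint $k\times k$ layers with $d_j^*\propto2^{-j}$. Up to logarithms, $n\|\wh C-C^*\|_F^2$ is bounded by $rk\min(k,4^r)$ in \eqref{old}, by $r^2k$ in \eqref{rowrate}, and by $rk$ here. If the $r$ singular values are equal, \eqref{old} does not apply, while case (i) still gives $rk$.

The difference between cases (i) and (ii) is a property of the estimators themselves.

\begin{theorem}[Sharpness for the $L_1$ penalty]\label{t2}
Assume Conditions \ref{c1}, \ref{c2} and \ref{c3}(ii), together with \eqref{lam}, $m\ge2$ and $\cP=\cP_K$. There are $\gamma_0,c'>0$, depending only on $(\alpha,\kappa,\phi)$, with the following property. Let $1\le k\le\min(K,p)/2$ and $1\le l\le q/2$ be integers, $0<\gamma\le\gamma_0$, and $d\ge\gamma^{-2}\lambda(k^{1/2}+l^{1/2})$. Then there is a $C^*$ of rank two, with singular values $d$ and $(1-\gamma)d$ and with $(s_a,s_b)=(4k,4l)$, such that with probability at least $1-(epq)^{-s_*}$,
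\begin{gather*}
\|\wh C-C^*\|_F\ge c'\gamma^{-1}s_*^{1/2}\lambda,\qquad \|\wh C-C^*\|_X^2\ge c'\gamma^{-2}s_*\lambda^2,\\
\|\wh Z-Z^*\|_F\ge c'\gamma^{-2}s_*^{1/2}\lambda,\qquad \|\wh Z-Z^*\|_1\ge c'\gamma^{-2}s_*\lambda
\end{gather*}
for every SOFAR estimator and every sign version.
\end{theorem}

Rotating two nearly tied layers changes the fit little but can lower the $L_1$ penalty considerably. The resulting bias persists however large $d$ is, and its worst case is unbounded as $\gamma\to0$. Under a folded concave penalty such a rotation saves at most $\alpha\lambda^2s_*$.

\subsection{Minimax optimality}

Penalizing by $\psi$ sharpens the logarithms and dispenses with all conditions on the design.

\begin{theorem}[Oracle inequality]\label{t3}
Assume Condition \ref{c1} only. Let $\lambda_d=0$ and $P(Z)=c_1\sigma^2\psi(Z)/n$ with $c_1\ge8c_0^2$. For each $t>0$, with probability at least $1-e^{-t}$, every SOFAR estimator over any $\cP$ satisfies
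\[
\|\wh C-C^*\|_X^2+3P(\wh Z)\le\inf_{Z\in\cP}\big\{3\|C-C^*\|_X^2+5P(Z)\big\}+c_1\sigma^2(t+1)/n.
\]
\end{theorem}

Taking $Z=Z^*$ and using \eqref{psib} bounds the prediction error by a multiple of $\sigma^2$ times the smaller of $\Psi/n$ and \eqref{rowrate}. With $m=\min(p,q)$, the penalty uses no knowledge of the rank, the sparsity levels or the spectrum. The infimum also accommodates approximately sparse $C^*$.

In the next result, $s_a$ and $s_b$ are upper bounds that define a parameter class.

\begin{theorem}[Minimax rate]\label{t4}
Let the entries of $E$ be independent $N(0,\sigma^2)$, and assume Condition \ref{c2} with $K\ge\min(s_a,p)$. Suppose that $4r\le\min(p,q)$, that $r\le\min(p,q)^{1-\varepsilon}$ for some $\varepsilon\in(0,1)$, and that $2r\le s_a\le pr$ and $2r\le s_b\le qr$. Fix any $D^*$ with $d_r^{*2}\ge\sigma^2\Psi/n$, and take suprema over all orthonormal $U^*,V^*$ with $\|U^*\|_0\le s_a$ and $\|V^*\|_0\le s_b$. Then
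\[
\inf_{\wh C}\sup\E\|\wh C-C^*\|_F^2\asymp\inf_{\wh C}\sup\E\|\wh C-C^*\|_X^2\asymp\frac{\sigma^2\Psi}n,
\]
and, with the minimum taken over sign versions,
\[
\frac{\sigma^2\Psi}n\lesssim\inf_{\wh Z}\sup\E\min\|\wh Z-Z^*\|_F^2\lesssim\frac{\sigma^2\Psi}{\gamma^2n}.
\]
The implied constants depend only on $(\varepsilon,\kappa,\phi)$. The estimator of Theorem \ref{t3} with $\cP=\cP_K$ and $c_1=8c_0^2$ attains all the upper bounds.
\end{theorem}

Above the noise level, then, the profile of singular values has no effect on the order of the risk for $C^*$. The same is true for the factors when $\gamma$ is bounded below. We do not determine the minimax risk for the factors as $\gamma\to0$, or a matching lower bound when $r=\min(p,q)^{1-o(1)}$.

\section{Implementation}\label{sec4}

Like the original error bounds, the results above concern global minimization of a nonconvex criterion. We now show that the minimax rate can also be reached efficiently.

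\subsection{A weighted hard thresholding algorithm}

The inputs are $r$, the levels $s_a$ and $s_b$ (or upper bounds on them, which then replace them in $\Psi$), and an initial estimator $\wt C$. Let $W=\diag(w_1,\dots,w_r)$ hold the $r$ leading singular values of $\wt C$, and let $\wt Z=(\wt UW;\wt VW)$ be formed from the corresponding singular vectors. For an arbitrary $Z=(A;B)\in\R^{(p+q)\times r}$, let $\mathcal R(Z)$ be the vector with entries
\[
a_j^\top a_k/w_j\quad(j<k),\qquad (b_j^\top b_k-w_j^21\{j=k\})/w_j\quad(j\le k),
\]
and put
\[
f(Z)=(2n)^{-1}\|Y-XAW^{-1}B^\top\|_F^2+\|\mathcal R(Z)\|_2^2/2.
\]
For an integer $L\ge1$, let $\mathcal H$ keep the $(L+1)s_a$ entries of $A$ and the $(L+1)s_b$ entries of $B$ that are largest in magnitude, or all entries if there are fewer. With step size $\mu$, iterate
\[
Z^0=\mathcal H(\wt Z),\qquad Z^{t+1}=\mathcal H\{Z^t-\mu\nabla f(Z^t)\}.
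\]
After $T$ steps, with current iterate $(A;B)$, return
\[
\wh C=AW^{-1}B^\top,\qquad \wh D=\diag(\|a_j\|_2),\qquad \wh Z=(A;BW^{-1}\wh D).
\]
Each step costs $O\{r(n+r)(p+q)\}$ operations.

Thresholding at an inflated sparsity level follows Jain et al.\ (2014), and Yu et al.\ (2020) applied it to the rows of low-rank factors. Tong et al.\ (2021) used rescaling to remove the condition number from low-rank gradient methods. Here the weights rescale the layers without mixing them, and $\mathcal R$ fixes the rotation in which the factors are entrywise sparse.

\subsection{Convergence analysis}

\begin{theorem}[Convergence to the minimax rate]\label{t5}
Assume Conditions \ref{c1} and \ref{c2} and $\gamma>0$. There are positive $\mu,L,\varepsilon_0,c$, depending only on $(\gamma,\kappa,\phi)$, such that the following holds if $K\ge\min\{(L+2)s_a,p\}$ and $d_r^*\ge c\sigma(\Psi/n)^{1/2}$. With probability at least $1-e^{-\Psi}$, for every $\wt C$ with $\|\wt C-C^*\|_F\le\varepsilon_0d_r^*$ and every $T\ge0$,
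\[
\|\wh C-C^*\|_F+\|\wh Z-Z^*\|_F\le c\big\{e^{-T/c}d_r^*+\sigma(\Psi/n)^{1/2}\big\},\qquad\|\wh Z\|_0\le(L+1)s_*,
\]
for a suitable sign version of $Z^*$.
\end{theorem}

A number of steps logarithmic in $nd_r^{*2}/\sigma^2$ therefore suffices, and $\wt C$ may be computed from the same data. Under the restricted eigenvalue condition of Bickel et al.\ (2009), the columnwise Lasso has error $O[\sigma\{s\log(pq)/n\}^{1/2}]$ with high probability. It is then an admissible start once $d_r^*$ exceeds a constant multiple of this quantity. By comparison, the assumptions behind \eqref{old} force $d_r^*\gg\eta_nq(s\log p/n)^{1/2}$. The price of tractability is that the returned factors, while exactly sparse, are only approximately orthogonal.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009) Simultaneous analysis of Lasso and Dantzig selector. \textit{Ann. Statist.}, 37.

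Birg\'e, L. and Massart, P. (2001) Gaussian model selection. \textit{J. Eur. Math. Soc.}, 3.

Bunea, F., She, Y. and Wegkamp, M. H. (2012) Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. \textit{Ann. Statist.}, 40.

Cai, T. T., Zhang, A. R. and Zhou, Y. (2022) Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. \textit{IEEE Trans. Inform. Theory}, 68.

Chen, K., Dong, R., Xu, W. and Zheng, Z. (2022) Fast stagewise sparse factor regression. \textit{J. Mach. Learn. Res.}, 23. See also arXiv:2003.07898.

Fan, J. and Li, R. (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. \textit{J. Am. Statist. Ass.}, 96.

Goemans, M. X. and Williamson, D. P. (1995) Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \textit{J. ACM}, 42.

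Goldberg, P. W. and Jerrum, M. R. (1995) Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \textit{Mach. Learn.}, 18.

Haussler, D. (1995) Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \textit{J. Combin. Theory} A, 69.

Jain, P., Tewari, A. and Kar, P. (2014) On iterative hard thresholding methods for high-dimensional M-estimation. \textit{Adv. Neural Inform. Process. Syst.}, 27.

Klopp, O., Lu, Y., Tsybakov, A. B. and Zhou, H. H. (2019) Structured matrix estimation and completion. \textit{Bernoulli}, 25.

Ma, Z., Ma, Z. and Sun, T. (2020) Adaptive estimation in two-way sparse reduced-rank regression. \textit{Statist. Sinica}, 30.

Mirsky, L. (1960) Symmetric gauge functions and unitarily invariant norms. \textit{Q. J. Math.}, 11.

Pisier, G. (1981) Remarques sur un r\'esultat non publi\'e de B. Maurey. \textit{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.

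Sambasivan, A. V. and Haupt, J. D. (2018) Minimax lower bounds for noisy matrix completion under sparse factor models. \textit{IEEE Trans. Inform. Theory}, 64.

She, Y. (2017) Selective factor extraction in high dimensions. \textit{Biometrika}, 104.

Tong, T., Ma, C. and Chi, Y. (2021) Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. \textit{J. Mach. Learn. Res.}, 22.

Uematsu, Y., Fan, Y., Chen, K., Lv, J. and Lin, W. (2019) SOFAR: large-scale association network learning. \textit{IEEE Trans. Inform. Theory}, 65. Statements are quoted from arXiv:1704.08349.

Uematsu, Y. and Yamagata, T. (2023) Estimation of sparsity-induced weak factor models. \textit{J. Bus. Econ. Statist.}, 41.

Vershynin, R. (2018) \textit{High-Dimensional Probability}. Cambridge University Press.

Yang, D., Ma, Z. and Buja, A. (2016) Rate optimal denoising of simultaneously sparse and low rank matrices. \textit{J. Mach. Learn. Res.}, 17.

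Yu, M., Gupta, V. and Kolar, M. (2020) Recovery of simultaneous low rank and two-way sparse coefficient matrices, a nonconvex approach. \textit{Electron. J. Statist.}, 14.

Yu, Y., Wang, T. and Samworth, R. J. (2015) A useful variant of the Davis--Kahan theorem for statisticians. \textit{Biometrika}, 102.

Zhang, C.-H. (2010) Nearly unbiased variable selection under minimax concave penalty. \textit{Ann. Statist.}, 38.

Zhang, C.-H. and Zhang, T. (2012) A general theory of concave regularization for high-dimensional sparse estimation problems. \textit{Statist. Sci.}, 27.

Zhang, Y. and Kileel, J. (2023) Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

Zheng, Z., Zhou, X., Fan, Y. and Lv, J. (2025) SOFARI: high-dimensional manifold-based inference. arXiv:2309.15032.
\par}

\newpage
\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
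\setcounter{equation}{0}
\begin{center}\textbf{\Large Supplementary material}\end{center}

\noindent Section A proves Theorems \ref{t1}--\ref{t5}. It relies on four lemmas, stated and proved in Section B.

\section{Proofs of main results}

Write $\nu(M)=n^{-1}\langle E,XM\rangle$, and $\Delta=C-C^*$ for a candidate $Z$. Then
\begin{equation}\label{ident}
Q(Z)-Q(Z^*)=\tfrac12\|\Delta\|_X^2-\nu(\Delta)+\lambda_d(\|D\|_1-\|D^*\|_1)+P(Z)-P(Z^*).
\end{equation}
We use the inequality $\|D-D^*\|_F\le\|\Delta\|_F$ of Mirsky (1960). Let $S$ be the support of $Z^*$, so that $|S|=s_*\ge2r$. An index set used as a subscript sets the remaining entries to zero. The constant $c$ may change between occurrences, with the dependence allowed in the statement being proved.

\subsection{Proof of Theorem \ref{t1}}

Work on the event of Lemma \ref{lround}. Let $Z=\wh Z$ and $H=Z-Z^*$, where the sign version is that of Lemma \ref{lpert} if $\gamma>0$. Since $\Delta$ has at most $2K$ nonzero rows,
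\begin{equation}\label{conv}
\|\Delta\|_F\le\kappa^{-1/2}\|\Delta\|_X,\qquad\|H\|_F\le8\gamma^{-1}\kappa^{-1/2}\|\Delta\|_X.
\end{equation}
Hence (a) and (b) follow from (e). Mirsky's inequality gives
\[
\lambda_d(\|D^*\|_1-\|D\|_1)\le\alpha\lambda r^{1/2}\|\Delta\|_F\le\tfrac18\|\Delta\|_X^2+2\alpha^2\lambda^2r/\kappa.
\]
Inserting this and Lemma \ref{lround} into \eqref{ident}, we obtain
\begin{equation}\label{basic}
Q(Z)-Q(Z^*)\ge\tfrac18\|\Delta\|_X^2+P(Z)-P(Z^*)-\tfrac14\lambda^2N(Z)-c\lambda^2s_*.
\end{equation}
By \eqref{sofar} and \eqref{lam}, the left side is at most $\sigma^2/n\le\lambda^2$.

\medskip\noindent\textbf{Part 1: Case (i).}
Here \eqref{basic} yields $\frac18\|\Delta\|_X^2+\frac34P(Z)\le c\lambda^2s_*$. This proves (e) and $N(Z)\le cs_*$, and also (c) when $P(Z)\ge\lambda^2\|Z\|_0$. Let $I$ be the union of $S$ and the positions where $|z_{ij}|\ge\lambda$. Then $|I|\le s_*+N(Z)$ and $\|H\|_1\le|I|^{1/2}\|H\|_F+\lambda N(Z)$, which gives (d).

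\medskip\noindent\textbf{Part 2: Cases (ii) and (iii).}
In both cases,
\begin{equation}\label{pen}
P(Z)-P(Z^*)\ge\lambda\|H_{S^c}\|_1-\alpha\lambda\|H_S\|_1-\tfrac1{16}\|\Delta\|_X^2.
\end{equation}
In case (ii) this is the triangle inequality, and it holds for every sign version. In case (iii) the nonzero entries of $H_{S^c}$ have magnitude at least $\tau$, so \eqref{conv} gives
\[
2\alpha\lambda\|H_{S^c}\|_1\le\frac{2\alpha\lambda}\tau\|H\|_F^2\le\frac{128\alpha\lambda}{\kappa\gamma^2\tau}\|\Delta\|_X^2\le\tfrac1{16}\|\Delta\|_X^2.
\]
Together with $P(Z)-P(Z^*)\ge-\alpha\lambda\|H\|_1$, this proves \eqref{pen}.

Since $N(Z)\le s_*+\|H_{S^c}\|_1/\lambda$, inequalities \eqref{basic} and \eqref{pen} imply
\begin{equation}\label{basic2}
Q(Z)-Q(Z^*)\ge\tfrac1{16}\|\Delta\|_X^2+\tfrac34\lambda\|H_{S^c}\|_1-\alpha\lambda\|H_S\|_1-c\lambda^2s_*.
\end{equation}
By \eqref{conv}, $\|H_S\|_1\le c\gamma^{-1}s_*^{1/2}\|\Delta\|_X$. Solving the resulting quadratic inequality gives (e). It follows that $\|H_S\|_1\le c\gamma^{-2}s_*\lambda$, and \eqref{basic2} gives the same bound for $\|H_{S^c}\|_1$. This is (d). In case (iii), $\|H\|_0\le s_*+\|H\|_1/\tau\le cs_*$, which is (c). \hfill$\square$

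\subsection{Proof of Theorem \ref{t2}}

Let the two columns of $U_0\in\R^{p\times2}$ be the normalized indicators of two disjoint sets of size $k$. Define $V_0\in\R^{q\times2}$ likewise with size $l$. Let $O_\theta$ be the planar rotation by $\theta$, and put
\[
D^*=\diag\{d,(1-\gamma)d\},\qquad Z_\theta=(U_0O_\theta D^*;V_0O_\theta D^*).
\]
These are members of $\cP_K$. For $\theta,\theta'\in[0,\pi/2]$, direct calculation gives
\begin{align*}
P(Z_\theta)&=(\lambda_ak^{1/2}+\lambda_bl^{1/2})(2-\gamma)d(\cos\theta+\sin\theta),\\
\|C_\theta-C_{\theta'}\|_F^2&=2\gamma^2d^2\sin^2(\theta-\theta').
\end{align*}

Take $Z^*=Z_{\pi/6}$. Put $w=k^{1/2}+l^{1/2}$, $\beta=\lambda w/(12\phi\gamma^2d)\le1/12$ and $Z'=Z_{\pi/6-\beta}$. The derivative of $\cos\theta+\sin\theta$ exceeds $1/3$ on $[0,\pi/6]$, so $P(Z')-P(Z^*)\le-\lambda wd\beta/3$. Also $N(Z')\le s_*\le4w^2$. On the event of Lemma \ref{lround}, identity \eqref{ident} therefore gives
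\[
Q(Z')-Q(Z^*)\le2\phi\gamma^2d^2\beta^2+\lambda^2s_*-\frac{\lambda wd\beta}3\le\lambda^2s_*-\frac{\lambda^2s_*}{288\phi\gamma^2}.
\]
By \eqref{sofar}, $Q(\wh Z)\le Q(Z')+\lambda^2$. Comparing with \eqref{basic2}, we find for $H=\wh Z-Z^*$ and every sign version that
\[
\alpha\|H_S\|_1\ge\{(288\phi\gamma^2)^{-1}-c\}s_*\lambda.
\]
For small $\gamma_0$ this is the asserted $L_1$ bound. The other three follow in turn from $\|H\|_F\ge s_*^{-1/2}\|H_S\|_1$, Lemma \ref{lpert} and Condition \ref{c2}. \hfill$\square$

\subsection{Proof of Theorem \ref{t3}}

Let $\wh\Delta=\wh C-C^*$ and take any $Z\in\cP$. By \eqref{sofar},
\[
\tfrac12\|\wh\Delta\|_X^2+P(\wh Z)\le\tfrac12\|\Delta\|_X^2+P(Z)+\nu(\wh C-C)+\sigma^2/n.
\]
The factorization $C=\sum_{j:d_j>0}a_j(b_j/d_j)^\top$ has the same supports as $Z$, and similarly for $\wh C$. On the event of Lemma \ref{lnoise}, therefore,
\begin{align*}
\nu(\wh C-C)&\le\tfrac18\|\wh C-C\|_X^2+2c_0^2\sigma^2\{\psi(\wh Z)+\psi(Z)+t\}/n\\
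&\le\tfrac14\big\{\|\wh\Delta\|_X^2+\|\Delta\|_X^2+P(\wh Z)+P(Z)+c_1\sigma^2t/n\big\}.
\end{align*}
Combine the two displays, multiply by four, and use $c_1\ge4$. \hfill$\square$

\subsection{Proof of Theorem \ref{t4}}

A measurable estimator satisfying \eqref{sofar} exists, since it can be chosen from a countable set that is dense within each support pattern. Integrating Theorem \ref{t3} over $t$ and using $\psi(Z^*)\le2\Psi$ bounds the prediction risk. The other upper bounds follow from \eqref{conv}.

For the lower bounds, it suffices to treat the Frobenius losses. Indeed, replacing an estimator by its nearest point of the compact parameter class in $\|\cdot\|_X$ at most doubles its error in that seminorm, and $\|\cdot\|_X^2\ge\kappa\|\cdot\|_F^2$ on differences of parameters.

\medskip\noindent\textit{Step 1: A family of exactly orthogonal sparse factors.}
Let $\ell=\max\{1,\lfloor s_a/(4r)\rfloor\}$, so that $s_a/(8r)\le\ell\le\min\{s_a/(2r),p/4\}$. Divide the $r$ columns into $G=\lceil r/\min(r,\ell)\rceil$ groups of size at most $\min(r,\ell)$. Then $G\ell\le2\max(r,\ell)\le p/2$. Among the last $p-r$ rows, choose $G\ell$ disjoint cells of size $w=\lfloor(p-r)/(G\ell)\rfloor\ge1$, and assign $\ell$ cells to each group. We have
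\[
\max[2,\ p/\{4\max(r,\ell)\}]\le2w\le2p/\ell.
\]
In particular, $(2w)^5\ge ep/\max(r,\ell)$. Using $r\le p^{1-\varepsilon}$ and $\ell\le s_a/r$, we obtain
\begin{equation}\label{logw}
\log(2w)\ge(\varepsilon/5)\log(epr/s_a),\qquad r\ell\log(2w)\le rh_p(\ell)\le\Psi.
\end{equation}

Put $\rho^2=\sigma^2\log(2w)/(5n\phi)$. Let each column of $F\in\R^{(p-r)\times r}$ have exactly one entry $\pm\rho$ in each cell of its group, and zeros elsewhere. Thus $F$ is described by $r\ell$ symbols, each taking $2w$ values. By \eqref{logw}, $\|F\|_F^2=r\ell\rho^2\le d_r^{*2}/5$. Define
\[
R=(D^{*2}-F^\top F)^{1/2},\qquad A_F=(R;F),\qquad C_F=A_FV_0^\top,
\]
where $V_0$ consists of the first $r$ columns of $I_q$. Columns of $F$ from different groups have disjoint supports, so $R$ is block diagonal. Hence $\|A_F\|_0\le2r\ell\le s_a$. Moreover $A_F^\top A_F=D^{*2}$, so $C_F$ belongs to the parameter class.

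The matrix $M=R-D^*$ solves $RM+MD^*=-F^\top F$. Taking the inner product with $M$ and using that $R$ is positive definite gives
\begin{equation}\label{sqrt}
\|R-D^*\|_F\le\|F\|_F^2/d_r^*\le\min(\|F\|_F,\ d_r^*/5).
\end{equation}

\medskip\noindent\textit{Step 2: An information bound.}
Draw the symbols independently and uniformly. Let $C_0$ correspond to $F=0$. The mutual information between the symbols and $Y$ is at most the largest Kullback--Leibler divergence from the law under $C_F$ to that under $C_0$. By \eqref{sqrt}, this divergence is
\[
\frac{n\|C_F-C_0\|_X^2}{2\sigma^2}\le\frac{n\phi\|F\|_F^2}{\sigma^2}=\frac{r\ell\log(2w)}5.
\]
By independence, the informations between $Y$ and the individual symbols sum to at most the same quantity. If a symbol can be decoded with error probability at most $0.1$, Fano's inequality shows that its information is at least $0.9\log(2w)-0.33\ge0.4\log(2w)$. This is possible for at most half of the symbols. Every decoder therefore makes at least $r\ell/20$ errors on average.

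Given an estimator of $F$, decode each symbol by the nearest of its $2w$ possible vectors. These vectors are at least $2^{1/2}\rho$ apart, so each error contributes at least $\rho^2/2$ to the squared loss. By \eqref{logw}, the Bayes risk for $F$ is at least
\[
r\ell\rho^2/40\ge c\,\sigma^2s_a\log(epr/s_a)/n.
\]
The same bound holds for $C_F$, of which $F$ is a submatrix.

\medskip\noindent\textit{Step 3: Signs and the right factor.}
Given an estimator of $Z^*$, change the sign of its $j$th column if needed to make the $j$th entry nonnegative, for $j\le r$. Let $z$ be the true column, and let $y$ be the better of the two signs of the estimated column. If this normalization returns $-y$, then $y_j\le0$, while $z_j\ge0.8d_j^*$ by \eqref{sqrt}. In that case
\[
\|-y-z\|_2\le\|y-z\|_2+2^{3/2}d_j^*\le5\|y-z\|_2.
\]
So Step 2 also bounds the loss minimized over sign versions.

Interchanging the left and right factors in the construction gives the term $s_b\log(eqr/s_b)$. The divergence bound is unchanged, since the coefficient matrices then have only $r$ nonzero rows. The larger of the two terms is at least $\Psi/2$. \hfill$\square$

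\subsection{Proof of Theorem \ref{t5}}

Work on the event of Lemma \ref{lnoise} with $t=\Psi$. Unmarked norms in this proof are Euclidean, or operator norms for linear maps. Align the signs of $Z^*$ with the SVD of $\wt C$ by Lemma \ref{lpert}, and put
\[
Z^\circ=(U^*D^*;V^*W),\qquad Z^\dagger=(U^*W;V^*W).
\]
Take $\varepsilon_0\le\gamma/8$. Mirsky's inequality gives $\|W-D^*\|_F\le\varepsilon_0d_r^*$. Hence $w_r\ge d_r^*/2$, and $w_k/w_j\le1-\gamma/2$ for $j<k$. By Lemmas \ref{lpert} and \ref{lhard},
\[
\|Z^0-Z^\circ\|\le2\|\wt Z-Z^\circ\|\le\varrho:=18\varepsilon_0d_r^*/\gamma.
\]

\medskip\noindent\textit{Step 1: The Jacobian.}
The map $\Phi(Z)=(AW^{-1}B^\top,\mathcal R(Z))$ is quadratic, and $\Phi(Z^\circ)=(C^*,0)$. Its Jacobian $J_Z$ is linear in $Z$. By the Cauchy--Schwarz inequality, the two components of $J_ZH$ have norms at most $\|Z\|\|H\|/w_r$ and $2\|Z\|\|H\|/w_r$. Therefore, with $\bar Z=(Z+Z^\circ)/2$,
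\begin{equation}\label{jac}
\|J_Z-J_{Z'}\|\le3\|Z-Z'\|/w_r,\qquad\Phi(Z)-\Phi(Z^\circ)=J_{\bar Z}(Z-Z^\circ).
\end{equation}
We claim that $J=J_{Z^\dagger}$ satisfies, for a universal $c_2\in(0,1]$,
\begin{equation}\label{jlow}
c_2\gamma\|H\|\le\|JH\|\le3\|H\|.
\end{equation}

Write $H=(H_A;H_B)$, $F=U^{*\top}H_A$ and $G=V^{*\top}H_B$. The first component of $JH$ is $H_AV^{*\top}+U^*H_B^\top$, and its squared norm equals
\[
\|H_A-U^*F\|_F^2+\|H_B-V^*G\|_F^2+\|F+G^\top\|_F^2.
\]
The second component consists of the entries $2G_{jj}$ and, for $j<k$ and $\omega=w_k/w_j$, the entries
\[
x_3=F_{jk}+\omega F_{kj},\qquad x_4=G_{jk}+\omega G_{kj}.
\]
Thus $\|JH\|^2\le(2+4)\|H\|^2$. For the lower bound, let $x_1=F_{jk}+G_{kj}$ and $x_2=F_{kj}+G_{jk}$, which are entries of $F+G^\top$. Then
\[
(1-\omega^2)F_{kj}=x_2-x_4+\omega(x_1-x_3),\qquad1-\omega^2\ge\gamma/2.
\]
Back substitution bounds each of $F_{kj},F_{jk},G_{jk},G_{kj}$ by a universal multiple of $\gamma^{-1}(\sum_ix_i^2)^{1/2}$. The diagonal entries are controlled by $F_{jj}+G_{jj}$ and $2G_{jj}$. Different pairs $(j,k)$ use different entries, so summing the squares proves \eqref{jlow}.

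\medskip\noindent\textit{Step 2: One iteration.}
Suppose that $Z=Z^t$ satisfies $\|H\|\le\varrho$, where $H=Z-Z^\circ$. By \eqref{jac}, both $J_Z$ and $J_{\bar Z}$ are within $\delta_0=114\varepsilon_0/\gamma$ of $J$. Let $I$ be the union of the supports of $Z^t$, $Z^{t+1}$ and $Z^\circ$. It has at most $(2L+3)s_a$ positions in the upper block and $(2L+3)s_b$ in the lower block.

On the range space of $\Phi$, use the form
\[
\langle(M,x),(M',x')\rangle_X=n^{-1}\langle XM,XM'\rangle+x^\top x'.
\]
For $H'$ supported on $I$, the first components of $JH'$, $J_ZH'$ and $J_{\bar Z}H'$ vanish outside a common set of at most $2K$ rows. On that subspace the form has eigenvalues in $[\kappa,\phi]$. By \eqref{jac}, $\{\nabla f(Z)\}_I=g-\xi$, where $g$ and $\xi$ are supported on $I$ and satisfy
\[
\langle g,H'\rangle=\langle J_ZH',J_{\bar Z}H\rangle_X,\qquad
\langle\xi,H'\rangle=\nu(H_A'W^{-1}B^\top+AW^{-1}H_B'^\top)
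\]
for all such $H'$.

Put $\beta_1=\kappa c_2^2\gamma^2/2$ and $\beta_2=16\phi$. Choose $\varepsilon_0$ so small that $\delta_0\le1$ and $7\phi\delta_0\le\beta_1$. Then \eqref{jlow} gives
\[
\langle g,H\rangle\ge\{\kappa c_2^2\gamma^2-\phi(6\delta_0+\delta_0^2)\}\|H\|^2\ge\beta_1\|H\|^2,\qquad\|g\|\le\beta_2\|H\|.
\]
The two factorizations in the formula for $\xi$ are supported on $I$. By \eqref{psib}, each has complexity at most $2(2L+3)\Psi$. Lemma \ref{lnoise} therefore gives $\|\xi\|\le c\sigma(L\Psi/n)^{1/2}$.

Set $\mu=\beta_1/\beta_2^2$, $\zeta=\beta_1^2/(4\beta_2^2)$ and $L=\lceil\zeta^{-2}\rceil$. Then $\|H-\mu g\|\le(1-4\zeta)^{1/2}\|H\|\le(1-2\zeta)\|H\|$. Applying Lemma \ref{lhard} to the two blocks, we get
\[
\|Z^{t+1}-Z^\circ\|\le(1+\zeta)\|H-\mu g+\mu\xi\|\le(1-\zeta)\|Z^t-Z^\circ\|+c\sigma(\Psi/n)^{1/2}.
\]

\medskip\noindent\textit{Step 3: Conclusion.}
The assumed lower bound on $d_r^*$ makes the last term at most $\zeta\varrho$. By induction, all iterates stay within $\varrho$ of $Z^\circ$, and the final iterate $Z=(A;B)$ satisfies
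\[
\|Z-Z^\circ\|\le(1-\zeta)^T\varrho+c\sigma(\Psi/n)^{1/2}.
\]
By \eqref{jac}, $\|\wh C-C^*\|_F\le4\|Z-Z^\circ\|$. Since $\delta_0\le1$, we have $\wh d_j/w_j\le2$, and so
\[
\|\wh b_j-d_j^*v_j^*\|_2\le2\|b_j-w_jv_j^*\|_2+\|a_j-d_j^*u_j^*\|_2.
\]
Thus $\|\wh Z-Z^*\|_F\le4\|Z-Z^\circ\|$. The sparsity bound holds by construction. \hfill$\square$

\section{Additional technical details}

\subsection{Lemma \ref{lnoise} and its proof}\label{secB1}

\begin{lemma}\label{lnoise}
There is a universal $c_0\ge1$ such that, under Condition \ref{c1} and for each $t>0$, the following holds with probability at least $1-e^{-t}$. For all matrices $Z=(A;B)$ and $Z'=(A';B')$, with any numbers of columns and no orthogonality requirement, $M=AB^\top-A'B'^\top$ satisfies
\[
|\nu(M)|\le c_0\sigma n^{-1/2}\{\psi(Z)+\psi(Z')+t\}^{1/2}\|M\|_X.
\]
\end{lemma}

The difficulty is that $M$ can be small while its factors are large, so covering the factors does not help. Zhang and Kileel (2023) bounded the entropy of polynomial images directly, with a term logarithmic in the ambient dimension. Such a term would spoil \eqref{Psi}. We avoid it by passing from directions to half-spaces, through the random hyperplane identity used by Goemans and Williamson (1995).

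\medskip\noindent\textit{Proof.} We use three published facts.
\begin{itemize}
\item[(F1)] If $v\ge k$, then $v$ real polynomials of degree at most two in $k$ variables realize at most $(16ev/k)^k$ sign vectors in $\{-1,0,1\}^v$. This is Warren's bound in the form of Goldberg and Jerrum (1995, Corollary 2.1).
\item[(F2)] In a class of sets with VC dimension at most $v$, a subfamily whose pairwise symmetric differences have probability at least $\epsilon\in(0,1]$ has at most $e(v+1)(2e/\epsilon)^v$ members (Haussler, 1995, Corollary 1).
\item[(F3)] Suppose that a process $(G_z)_{z\in\mathcal T}$ has increments with sub-Gaussian norm at most $c\sigma\|z-z'\|_F$, and let $\mathcal N(\epsilon)$ be the covering number of $\mathcal T$. With probability at least $1-2e^{-u}$, its oscillation is at most $c\sigma\{\int_0^\infty(\log\mathcal N(\epsilon))^{1/2}d\epsilon+u^{1/2}\operatorname{diam}\mathcal T\}$ (Vershynin, 2018, Theorem 8.1.6).
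\end{itemize}

\noindent\textit{Step 1.} Let $F:\R^k\to\R^{n\times q}$, with $k\ge1$, have polynomial coordinates of degree at most two. Put $\mathcal T=\{F(x)/\|F(x)\|_F:F(x)\ne0\}$, and attach to $z\in\mathcal T$ the half-space $\{g:\langle g,z\rangle>0\}$. If these half-spaces shatter $g_1,\dots,g_v$ with $v\ge k$, then the polynomials $x\mapsto\langle g_i,F(x)\rangle$ realize at least $2^v$ sign vectors. By (F1), $2^{v/k}\le16ev/k$, so $v\le9k$.

Under the standard Gaussian measure, the symmetric difference of the half-spaces attached to $z$ and $z'$ has probability $\angle(z,z')/\pi\ge\|z-z'\|_F/\pi$. By (F2),
\[
\mathcal N(\epsilon)\le e(9k+1)(2e\pi/\epsilon)^{9k},\qquad0<\epsilon\le2.
\]
Apply (F3) to $G_z=\langle E,z\rangle$ on $\mathcal T\cup\{0\}$. For every $u>0$, with probability at least $1-e^{-u}$,
\begin{equation}\label{poly}
|\langle E,F(x)\rangle|\le c\sigma(k+u)^{1/2}\|F(x)\|_F\quad\text{for all }x\in\R^k.
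\end{equation}

\noindent\textit{Step 2.} Deleting a column of $Z$ for which $a_j=0$ or $b_j=0$ leaves $AB^\top$ unchanged and does not increase $\psi$. We may thus assume that there are no such columns, allowing $Z$ to have no columns at all. The value of $\psi$ depends only on the support pattern. Since $\binom kx\le e^{h_k(x)}$ and $h_k(x)\ge x$,
\[
\sum_{x=1}^k\binom kxe^{-2h_k(x)}\le(e-1)^{-1}.
\]
For each of $A$ and $B$, apply this once to the set of nonzero rows and once to each column. The sum of $e^{-2\psi}$ over all patterns is then at most $1+\sum_{j\ge1}(e-1)^{-2j-2}<1.2$.

Fix a pair of patterns, not both empty, with complexities $\psi$ and $\psi'$. Then $XM$ is a quadratic function of $k$ free entries, where $1\le k\le\psi+\psi'$. Apply \eqref{poly} with $u=2\psi+2\psi'+t+1$, so that $k+u\le4(\psi+\psi'+t)$. The total failure probability is at most $1.2^2e^{-t-1}\le e^{-t}$. \hfill$\square$

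\subsection{Lemma \ref{lround} and its proof}

\begin{lemma}\label{lround}
Assume Conditions \ref{c1} and \ref{c2} and \eqref{lam}. With probability at least $1-(epq)^{-s_*}$, every $Z\in\cP_K$ satisfies
\[
|\nu(C-C^*)|\le\tfrac14\big\{\|C-C^*\|_X^2+\lambda^2N(Z)+\lambda^2s_*\big\}.
\]
\end{lemma}

\noindent\textit{Proof.} We express $C$ as an average of sparse factorizations. This is a bilinear form of Maurey's empirical method (Pisier, 1981). Fix $E$ in the event of Lemma \ref{lnoise} with $t=s_*\log(epq)$. Expectations below refer only to auxiliary randomization.

For a vector $x$, form $[x]$ as follows. Keep each entry with $|x_i|\ge\lambda$. Independently replace each other entry by $\lambda\sgn(x_i)$ with probability $|x_i|/\lambda$, and by zero otherwise. Then $\E[x]=x$ and $\E\|[x]\|_0=N(x)$, and the variances of the entries sum to at most $\lambda^2N(x)$. Hence
\[
\E\|[x]\|^2\le\|x\|^2+\lambda^2N(x)
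\]
for the Euclidean norm. The same holds for $\|\cdot\|_X$, because the columns of $X$ have length $n^{1/2}$.

Consider a layer $ab^\top/d$ of $C$, with $\|a\|_2=\|b\|_2=d>0$. Rounding both factors directly would add too much variance when $d$ is small. We therefore include such a layer only occasionally, at a larger scale. Let $g=\max\{1,\lambda^2N(b)/d^2\}$, let $\chi$ be Bernoulli with mean $1/g$, and put
\[
M=\chi\,[ga][gb]^\top/(gd),
\]
with all three random elements independent. Then $\E M=ab^\top/d$. Since $N(gx)\le gN(x)$, the factors $\chi[ga]/(gd)$ and $\chi[gb]$ have at most $N(a)+N(b)$ nonzero entries on average. Moreover,
\begin{align*}
\E\|M-\E M\|_X^2&\le\{g\|a\|_X^2+\lambda^2N(a)\}\Big\{1+\frac{\lambda^2N(b)}{gd^2}\Big\}-\|a\|_X^2\\
&\le\Big\{g-1+\frac{\lambda^2N(b)}{d^2}\Big\}\|a\|_X^2+2\lambda^2N(a)\le2\phi\lambda^2\{N(a)+N(b)\}.
\end{align*}
Here we used $g-1\le\lambda^2N(b)/d^2\le g$ and $\|a\|_X^2\le\phi d^2$.

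Treating the layers independently and summing gives a random factorization $C'=A'B'^\top$. With $Z'=(A';B')$, it satisfies
\[
\E C'=C,\qquad\E\|Z'\|_0\le N(Z),\qquad\E\|C'-C^*\|_X^2\le\|C-C^*\|_X^2+2\phi\lambda^2N(Z).
\]
For every realization, Lemma \ref{lnoise}, \eqref{psib} and \eqref{lam} give
\[
|\nu(C'-C^*)|\le\lambda\Big(\frac{2\|Z'\|_0+3s_*}{64\phi}\Big)^{1/2}\|C'-C^*\|_X
\le\frac{\|C'-C^*\|_X^2}{16\phi}+\frac{\lambda^2(2\|Z'\|_0+3s_*)}{16}.
\]
Since $\nu$ is linear, taking expectations proves the lemma. \hfill$\square$

\subsection{Lemma \ref{lpert} and its proof}

\begin{lemma}\label{lpert}
If $\gamma>0$, then for every candidate $Z$ there is a sign version of $Z^*$ with
\[
\|Z-Z^*\|_F\le8\gamma^{-1}\|C-C^*\|_F.
\]
\end{lemma}

This replaces Lemma 3 of Uematsu et al.\ (2019), the source of $\eta_n$. The passage to population gaps follows Yu et al.\ (2015). The gain comes from using the symmetric dilation and charging each layer only for its own residual.

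\medskip\noindent\textit{Proof.} Let
\[
M=\begin{pmatrix}0&C\\C^\top&0\end{pmatrix},\qquad y_j=2^{-1/2}(u_j;v_j),
\]
and define $M^*$ and $y_j^*$ likewise. The vectors $y_1,\dots,y_m$ are orthonormal eigenvectors of $M$ with eigenvalues $d_j$, and all remaining eigenvalues are nonpositive. Put $e_j=|d_j-d_j^*|$ for $j\le m$, with $e_0=e_{m+1}=0$, and $\epsilon_j=\|(M-M^*)y_j^*\|_2$ for $j\le r$. With $\Delta=C-C^*$,
\[
\sum_{j\le m}e_j^2\le\|\Delta\|_F^2,\qquad\sum_{j\le r}\epsilon_j^2=\tfrac12\big(\|\Delta V^*\|_F^2+\|\Delta^\top U^*\|_F^2\big)\le\|\Delta\|_F^2.
\]

For $j\le r$, choose the sign of $y_j^*$ so that its angle $\theta_j$ with $y_j$ is at most $\pi/2$. Each eigenvalue of $M$ on the orthogonal complement of $y_j$ is at most $d_{j+1}$, where $d_{m+1}=0$, or else $j>1$ and it is at least $d_{j-1}$. Its distance from $d_j^*$ is therefore at least $\gamma d_j^*-e_{j-1}-e_{j+1}$. Since $(M-d_j^*I)y_j^*=(M-M^*)y_j^*$, it follows that
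\[
(\gamma d_j^*-e_{j-1}-e_{j+1})\sin\theta_j\le\epsilon_j.
\]
Hence $\gamma d_j^*\sin\theta_j\le\epsilon_j+e_{j-1}+e_{j+1}$, and so $(\sum_{j\le r}d_j^{*2}\sin^2\theta_j)^{1/2}\le3\gamma^{-1}\|\Delta\|_F$.

The $j$th column of $Z$ is $2^{1/2}d_jy_j$, and $\|y_j-y_j^*\|_2\le2^{1/2}\sin\theta_j$. The $j$th column of $Z-Z^*$ thus has length at most $2^{1/2}e_j+2d_j^*\sin\theta_j$ for $j\le r$, and exactly $2^{1/2}e_j$ for $j>r$. Consequently $\|Z-Z^*\|_F\le(2^{1/2}+6\gamma^{-1})\|\Delta\|_F\le8\gamma^{-1}\|\Delta\|_F$. \hfill$\square$

\subsection{Lemma \ref{lhard} and its proof}

The following estimate is standard in the analysis of hard thresholding; compare Jain et al.\ (2014).

\begin{lemma}\label{lhard}
Let $x^\circ$ have support $S_0$ with $|S_0|\le k$. Let $S_1$ index the $(L+1)k$ entries of $x$ that are largest in magnitude, or all entries if there are fewer. For every $I\supset S_0\cup S_1$,
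\[
\|x_{S_1}-x^\circ\|_2\le(1+L^{-1/2})\|(x-x^\circ)_I\|_2.
\]
\end{lemma}

\noindent\textit{Proof.} We have $x_{S_1}-x^\circ=(x-x^\circ)_{S_0\cup S_1}-x_{S_0\setminus S_1}$. If $S_0\setminus S_1$ is nonempty, then $|S_1\setminus S_0|\ge Lk\ge L|S_0\setminus S_1|$, and every kept entry dominates every discarded one. Therefore
\[
\|x_{S_0\setminus S_1}\|_2^2\le L^{-1}\|x_{S_1\setminus S_0}\|_2^2\le L^{-1}\|(x-x^\circ)_I\|_2^2,
\]
and the triangle inequality completes the proof. \hfill$\square$

\end{document}
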